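\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error bounds for almost equitable clustering of\\ physical network systems with nonlinear energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear mass-damper network clustered along an almost equitable partition, Monshizadeh and van der Schaft expressed the $\mathcal H_2$ error in terms of the masses alone. We extend their theorem to first-order networks with constant linear dampers and non-quadratic vertex energies. The vertices of a cell are assumed to share one energy law, with second derivative in $[1/\kappa,1]$. For an impulse of any size applied at rest, the squared output error equals the energy lost by clustering the initial state, up to a relative deviation of at most $C\kappa^{5/2}(\kappa-1)$. The constant $C$ is absolute, and $\kappa=1$ gives the linear formula. If all vertices share one law, we also prove a lower bound of the same order for every $\kappa$. Finally, for switched dampers and a common $C^3$ law, we determine the exact exponent of the worst-case error as the forced mass becomes dominant in its cell.
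\end{abstract}

\section{Introduction}
This work builds on two papers about clustering along almost equitable partitions. An explicit $\mathcal H_2$ error for consensus dynamics was found in \cite{MTC}. Monshizadeh and van der Schaft \cite{MS} carried it over to mass-damper systems, obtaining
\begin{equation}\label{linear}
\|G-\hat G\|_2^2=\frac12\sum_{i\in V_f}\Big(\frac1{m_i}-\frac1{\sigma^i}\Big).
\end{equation}
Here $G$ and $\hat G$ are the full and reduced transfer matrices, $V_f$ is the set of forced vertices, $m_i$ is the mass of vertex $i$, and $\sigma^i$ is the mass of its cell. The damper constants do not appear. The nonlinear case is posed in \cite{MS} as an open question.

Our main contribution answers this question for nonlinear energy storage. Let a vertex of mass $m$ and state $x$ store the energy $mh(x/m)$, where $1/\kappa\le h''\le1$ and $h$ may vary from cell to cell. Theorem~\ref{main} shows that the squared error $\Xi_i$ in the response to an impulse of size $\alpha$ at vertex $i$ satisfies
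\[
|\Xi_i-\Delta_i|\le C\kappa^{5/2}(\kappa-1)\frac{m_i}{\sigma^i}\,\Delta_i,
\qquad \Delta_i=m_ih\Big(\frac\alpha{m_i}\Big)-\sigma^ih\Big(\frac\alpha{\sigma^i}\Big).
\]
Neither $\alpha$ nor $\kappa-1$ has to be small, and the bound is independent of the size, the spectrum and the edge weights of the graph. If all vertices have the same law, then also $\Xi_i\ge c\kappa^{-11/2}\Delta_i$. For such a common law, an exact expression free of the edge weights exists only when $h$ is quadratic (Example~\ref{ex}).

It matters that the dampers are constant. Put $\eps=1-m_i/\sigma^i$, so that the error above is of order $\eps$ for small $\eps$. For switched dampers and a common $C^3$ law, Theorem~\ref{switch} shows that the worst-case error is $\eps^{\min(1,p_*)+o(1)}$. Here $p_*$ is a Sturm--Liouville eigenvalue determined by $h$, and it can be arbitrarily small.

Clustering has been developed in several directions since \cite{MS}; see the survey \cite{CS}. General linear agents, $\mathcal H_\infty$ bounds and arbitrary partitions are treated in \cite{J}. For nonlinear networks, \cite{BGM} shows that clustering preserves the structure and selects partitions heuristically. An upper error bound for Lur'e networks is given in \cite{DCS}; it involves the linear part of the network as well as the nonlinearity. The present results differ in two respects: (1) the bounds involve only the masses and the energy law, and (2) they reduce to the equality \eqref{linear} in the linear case.

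The proofs borrow several ideas. These are the relative energy method \cite{Daf}, an interaction functional in the spirit of \cite{Gl}, the duality estimate of Pierre and Schmitt \cite{PS}, storage functions \cite{Wil}, and their construction by the Hahn--Banach theorem as in \cite{FL}. The closest relative of Proposition~\ref{upper} known to us is the family of contractions found in \cite{CJM} for the porous medium and fast diffusion equations with exponent in $(0,2)$.

\subsection{Background on graph theory}
Consider a finite undirected graph with incidence matrix $D$, diagonal matrix $R\ge0$ of edge weights, and vertex masses $M=\operatorname{diag}(m_j)>0$. Let $r_{jk}$ be the total weight between $j$ and $k$. In Section~\ref{s2} the edges of positive weight form a connected graph. Put $L=DRD^T$. The effective Laplacian $A=M^{-1}L$ is self-adjoint for the inner product $\ip fg=f^TMg$, whose norm is written $\|\cdot\|$. Let
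\[
\cD(f,g)=\ip f{Ag}=\sum_{\{j,k\}}r_{jk}(f_j-f_k)(g_j-g_k),\qquad \cD(f)=\cD(f,f).
\]
Products, absolute values and inequalities of vertex vectors are componentwise. If $b(t)\ge0$ is bounded and measurable, then $-A\operatorname{diag}(b)$ has nonnegative off-diagonal entries. Hence the equation $\dot f=-A(bf)$ preserves order, conserves $\ip f\one$, and implies Kato's inequality
\begin{equation}\label{kato}
\tfrac d{dt}|f|\le-A(b|f|)\quad\text{for almost every }t.
\end{equation}

A partition of the vertices is identified with its characteristic matrix $P$. The reduced graph has masses $\hat M=P^TMP$ and effective Laplacian $\hat A=\hat M^{-1}P^TLP$. The adjoint of $P$ is the cell average $\Pi=\hat M^{-1}P^TM$. As in \cite{MS}, $P$ is \emph{almost equitable} if, for any distinct cells $\mathcal C$ and $\mathcal C'$, the number $m_j^{-1}\sum_{k\in\mathcal C'}r_{jk}$ is the same for all $j\in\mathcal C$. This says that $\operatorname{im}P$ is $A$-invariant, so that
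\begin{equation}\label{aep}
AP=P\hat A,\qquad \Pi A=\hat A\Pi .
\end{equation}

\section{Model reduction by clustering for nonlinear first-order network systems}\label{s2}
We study the systems
\begin{equation}\label{sys}
\dot x=-L\nabla H(x)+Eu,\qquad y=R^{1/2}D^T\nabla H(x),\qquad H(x)=\sum_jm_jh_j(x_j/m_j).
\end{equation}
The columns of $E$ are the unit vectors $e_i$, $i\in V_f$, and
\begin{equation}\label{law}
h_j\in C^2(\mathbb R),\qquad h_j(0)=h_j'(0)=0,\qquad 1/\kappa\le h_j''\le1 .
\end{equation}
The upper bound $1$ is a normalization. Examples are networks of tanks with varying cross-section and thermal networks with temperature-dependent heat capacities. The squared Euclidean norm $|y|^2$ is the dissipated power. The case $\kappa=1$ is the model of \cite{MS}. In this section $C$ and $c$ denote positive absolute constants.

Let $P$ be a partition such that $h_j$ depends only on the cell of $j$. Linking the vertices of each cell rigidly, as in \cite{MS}, gives
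\begin{equation}\label{red}
\dot{\hat x}=-P^TLP\,\nabla\hat H(\hat x)+P^TEu,\qquad \hat y=R^{1/2}D^TP\,\nabla\hat H(\hat x),
\end{equation}
where $\hat H$ is formed from the masses and laws of the cells. This is a system of the class \eqref{sys} on the reduced graph, with zero outputs on the edges inside cells.

An impulse of size $\alpha$ at vertex $i$, applied at rest, corresponds to $x(0)=\alpha e_i$, $\hat x(0)=P^Tx(0)$ and $u=0$. For these responses define
\begin{equation}\label{defs}
\Xi_i(\alpha)=\int_0^\infty|y-\hat y|^2dt,\qquad
\Delta_i(\alpha)=m_ih_i\Big(\frac\alpha{m_i}\Big)-\sigma^ih_i\Big(\frac\alpha{\sigma^i}\Big).
\end{equation}
Thus $\Delta_i(\alpha)=H(x(0))-\hat H(\hat x(0))$. For $\kappa=1$ we have $\sum_{i\in V_f}\Xi_i(1)=\|G-\hat G\|_2^2$.

Write $q=M^{-1}x$, $v_j=h_j'(q_j)$ and $a_j=h_j''(q_j)$. For $u=0$ we have $\dot q=-Av$ and $\dot v=a\dot q$, so
\begin{equation}\label{decay}
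\tfrac d{dt}H=-\cD(v),\qquad \tfrac d{dt}\cD(v)=-2\ip{a\dot q}{\dot q}\le-\tfrac{2\lambda_2}\kappa\cD(v),
\end{equation}
where $\lambda_2$ is the least positive eigenvalue of $A$. Hence $q$ converges exponentially to a state in which all $v_j$ are equal. Since the $h_j'$ are strictly increasing, this state is determined by the conserved quantity $\ip q\one$.

\subsection{An estimate for impulse responses}
The following lemma is the key to removing the edge weights from the error. It will be applied to the reduced graph.

\begin{lemma}\label{key}
Let $o$ be a vertex of mass $\sigma$, and put $\delta=e_o/\sigma$. Let $q$ be the solution of \eqref{sys} with $u=0$ and $q(0)=\alpha\delta$. Let $\dot\rho=-A(b\rho)$ and $\rho(0)=\delta$, where the $b_j(t)\in[1/\kappa,1]$ are measurable. Then
\[
\int_0^\infty\ip\rho{|\dot q|}\,dt\le C\kappa^{5/2}\frac{|\alpha|}\sigma .
\]
\end{lemma}

\begin{proof}
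Put $\zeta=\dot q$, so that $\dot\zeta=-A(a\zeta)$. From \eqref{decay} and an integration by parts,
\begin{equation}\label{energy}
\int_0^\infty\cD(v)\,dt\le\frac{\alpha^2}{2\sigma},\qquad
\int_0^\infty t\|\zeta\|^2dt\le\frac{\kappa\alpha^2}{4\sigma}.
\end{equation}
We estimate each time scale $T$ separately, in such a way that \eqref{energy} allows us to sum over all scales.

\emph{Step 1: the resolvent.} For $T>0$ let $J_T=(I+TA)^{-1}$, which has nonnegative entries. Put $g_T=J_T\delta$ and $\gamma(T)=\ip\delta{g_T}=g_T(o)$. By the spectral theorem, $\gamma(T)$ is nonincreasing, $T\gamma(T)$ is nondecreasing, and
\begin{equation}\label{res}
\|g_T\|^2\le\gamma(T),\qquad \int_0^\infty\cD(g_T)\,dT\le\|\delta\|^2=\frac1\sigma .
\end{equation}
Since $f_o=\ip{(I+TA)g_T}f$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{trace}
f_o^2\le\gamma(T)\big(\|f\|^2+T\cD(f)\big)\quad\text{for all }f .
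\end{equation}

Let $Y$ be the Markov chain with generator $-A$, let $\tau$ be its hitting time of $o$, and put $\eta_T(j)=\EE_je^{-\tau/T}$. Then $\eta_T(o)=1$ and $(I+TA)\eta_T$ vanishes off $o$. Therefore $g_T=\gamma(T)\eta_T$.

The function $\mu(T)=\sum_jm_j\mathbb P_j(\tau\le T)$ is continuous, with $\mu(0)=\sigma$. Moreover $1=\ip{g_T}\one\ge\gamma(T)\mu(T)/e$. It follows that
\begin{equation}\label{hit}
\sum_jm_j\EE_j\big[\gamma(\tau)^2;\ \tau>0\big]\le e^2\int_{(0,\infty)}\frac{d\mu}{\mu^2}\le\frac{e^2}\sigma .
\end{equation}

\emph{Step 2: replacing $\rho$ by $g_T$.} As $TAJ_T=I-J_T$ and $\rho\ge0$,
\[
T\tfrac d{dt}J_T\rho=J_T(b\rho)-b\rho\le J_T\rho-\rho/\kappa .
\]
In particular $J_T\rho(t)\le e^{t/T}g_T$. By \eqref{kato}, the function $Q=\ip{J_T\rho}{|\zeta|}$ satisfies
\[
T\dot Q\le\ip{J_T\rho-\rho/\kappa}{|\zeta|}+\ip{J_T\rho-\rho}{a|\zeta|}\le2Q-\tfrac2\kappa\ip\rho{|\zeta|}.
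\]
Multiplying by $e^{-2t/T}$ and integrating gives, for $0\le s\le T$,
\[
\int_s^T\ip\rho{|\zeta|}\,dt\le\tfrac12e^2\kappa T\ip{g_T}{|\zeta(s)|}.
\]
Average this over $s\in[T/2,3T/4]$, and then integrate against $dT/T$. The result is
\begin{equation}\label{step2}
\log\tfrac43\int_0^\infty\ip\rho{|\zeta|}\,dt\le2e^2\kappa\int_0^\infty\Lambda(T)\frac{dT}T,
\qquad \Lambda(T):=\int_{T/2}^T\ip{g_T}{|\zeta|}\,dt .
\end{equation}

\emph{Step 3: the adjoint equation.} Fix $T$ and put $s=T/2$. On $[s,T]$ let $\psi=g_T\operatorname{sgn}\zeta$, and solve
\[
-\dot\phi+aA\phi=\psi,\qquad\phi(T)=0 .
\]
Extend $\phi$ and $\psi$ by zero for $t>T$. We have $\frac d{dt}\ip\phi\zeta=-\ip\psi\zeta$ and $|\psi|\le\gamma(T)$. Integration and the maximum principle give, respectively,
\begin{equation}\label{dual}
\Lambda(T)=\ip{\phi(s)}{\zeta(s)},\qquad|\phi|\le T\gamma(T).
\end{equation}
Pairing the adjoint equation with $-\dot\phi/a$ yields $\ip{\dot\phi}{\dot\phi/a}-\frac d{dt}\cD(\phi)\le\ip\psi{\psi/a}$. Hence, by \eqref{res},
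\[
\int_t^\infty\|\dot\phi\|^2dt'+\cD(\phi(t))\le\tfrac12\kappa T\gamma(T)\qquad(t\ge s).
\]
Now apply \eqref{trace}, with parameter $\theta>0$, to $f=\phi(s+\theta)-\phi(s)$. This gives
\begin{equation}\label{holder}
|\phi_o(s+\theta)-\phi_o(s)|^2\le3\kappa\,\theta\gamma(\theta)\,T\gamma(T).
\end{equation}

\emph{Step 4: $\phi(s)$ is close to a multiple of $\eta_T$.} Define $X_t=Y_{\Theta(t)}$, where $\Theta(s)=0$ and $\dot\Theta(t)=a_{X_t}(t)$. This chain has generator $-\operatorname{diag}(a(t))A$. It hits $o$ at a time $s+\tau'$ with $\tau\le\tau'\le\kappa\tau$. Put $\omega=\tau/T$ and $\chi=\phi(s)-\phi_o(s)\eta_T$. Dynkin's formula gives
\begin{equation}\label{dynkin}
\chi_j=\EE_j\big[\phi_o(s+\tau')-\phi_o(s)e^{-\omega}\big]+\EE_j\int_s^{s+\tau'}\psi_{X_t}(t)\,dt .
\end{equation}

Consider the bracket. If $\omega\le1$, then \eqref{dual}, \eqref{holder} and the monotonicity of $\gamma$ bound its modulus by $T\gamma(\tau)(\sqrt3\,\kappa\sqrt\omega+\omega)$. If $\omega>1$, then $\phi_o(s+\tau')=0$, and its modulus is at most $T\gamma(T)e^{-\omega}\le T\gamma(\tau)\omega e^{-\omega}$.

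In the last term of \eqref{dynkin} substitute $\theta=\Theta(t)$, and note that $\theta\le T$ wherever $\psi\ne0$. By the Markov property, the modulus of this term is at most
\[
e\kappa\gamma(T)\,\EE_j\int_0^\tau e^{-\theta/T}\eta_T(Y_\theta)\,d\theta=e\kappa\gamma(T)\,\EE_j\big[\tau e^{-\omega}\big].
\]
Since $\gamma(T)\le\max(1,\omega)\gamma(\tau)$, these bounds combine to
\[
|\chi_j|\le C\kappa T\,\EE_j\big[\gamma(\tau)\sqrt\omega\,e^{-\omega/2}\big].
\]
By Jensen's inequality, $\|\chi\|\le C\kappa TU(T)$, where
\[
U(T)^2=\sum_jm_j\EE_j\Big[\gamma(\tau)^2\,\frac\tau T\,e^{-\tau/T}\Big].
\]
For $\tau>0$ we have $\int_0^\infty\frac\tau Te^{-\tau/T}\frac{dT}T=1$. So \eqref{hit} gives $\int_0^\infty U^2\,dT/T\le e^2/\sigma$.

\emph{Step 5: summing over scales.} Insert $\phi(s)=\phi_o(s)g_T/\gamma(T)+\chi$ into \eqref{dual}, and use $\zeta=-Av$. We obtain
\[
\frac{\Lambda(T)}T\le\sqrt{\cD(g_T)\,\cD(v(T/2))}+C\kappa\,U(T)\,\|\zeta(T/2)\| .
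\]
By the Cauchy--Schwarz inequality, \eqref{energy}, \eqref{res} and Step 4, the integral of the right side over $T>0$ is at most $C\kappa^{3/2}|\alpha|/\sigma$. Together with \eqref{step2}, this proves the lemma.
\end{proof}

\subsection{Almost equitable partitions and error bounds}
Let $P$ be almost equitable. Fix $i$ and $\alpha\ne0$, and abbreviate $\Xi=\Xi_i(\alpha)$, $\Delta=\Delta_i(\alpha)$, $\sigma=\sigma^i$ and $\eps=1-m_i/\sigma$.

By \eqref{aep}, the lifted response $\bar q=P\hat M^{-1}\hat x$ solves the same equation as $q$. Let $\bar v$ and $\bar a$ be the corresponding vectors, and put $z=q-\bar q$ and $w=v-\bar v$. Then
\[
\dot z=-Aw,\qquad w=bz,\qquad \Xi=\int_0^\infty\cD(w)\,dt,
\]
where $b_j=\int_0^1h_j''(\bar q_j+\theta z_j)\,d\theta\in[1/\kappa,1]$.

The initial value $z^0$ equals $\alpha\eps/m_i$ at $i$, equals $-\alpha/\sigma$ on the rest of the cell of $i$, and vanishes elsewhere. Thus
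\begin{equation}\label{init}
\Pi z^0=0,\qquad\ip{|z^0|}\one=2|\alpha|\eps,\qquad
\|z^0\|^2=\frac{\alpha^2\eps}{m_i}=\alpha^2\Big(\frac1{m_i}-\frac1\sigma\Big).
\end{equation}
In particular $q$ and $\bar q$ have the same limit, so $z\to0$.

The relative energy $\sum_jm_j[h_j(q_j)-h_j(\bar q_j)-\bar v_jz_j]$ lies between $\|z\|^2/(2\kappa)$ and $\|z\|^2/2$. At $t=0$ it equals $\Delta$, because $\Pi z^0=0$. Its derivative is $-\cD(w)+\ip{(b-\bar a)z}{\dot{\bar q}}$. Consequently
\begin{equation}\label{ident}
\frac{\|z^0\|^2}{2\kappa}\le\Delta\le\frac{\|z^0\|^2}2,\qquad
\Xi=\Delta+\int_0^\infty\ip{(b-\bar a)z}{\dot{\bar q}}\,dt .
\end{equation}

Let $\dot\rho=-A(b\rho)$ with $\rho(0)=|z^0|$, so that $|z|\le\rho$. By \eqref{aep}, the average $\hat\rho=\Pi\rho$ satisfies $\dot{\hat\rho}=-\hat A(\hat b\hat\rho)$. Here $\hat b=\Pi(b\rho)/\Pi\rho$ takes values in $[1/\kappa,1]$, with the convention $0/0=1$. The vector $\hat\rho(0)$ is concentrated on the cell of $i$ and has total $2|\alpha|\eps$. Since $|\dot{\bar q}|$ is constant on cells, Lemma~\ref{key} on the reduced graph gives
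\begin{equation}\label{N}
N:=\int_0^\infty\ip\rho{|\dot{\bar q}|}\,dt\le C\kappa^{5/2}\frac{\alpha^2\eps}\sigma=C\kappa^{5/2}\frac{m_i}\sigma\|z^0\|^2 .
\end{equation}
By \eqref{ident},
\begin{equation}\label{dev}
|\Xi-\Delta|\le(1-1/\kappa)N .
\end{equation}
For large $\kappa$ this need not give a positive lower bound on $\Xi$. The next lemma supplies one.

\begin{lemma}\label{low}
If all vertices have the same law $h$, then $\Xi\ge c\kappa^{-11/2}\|z^0\|^2$.
\end{lemma}

\begin{proof}
Put $\ell=|\alpha|/(2\sigma)$ and $F(s)=\frac12(|s|-\ell)_+^2$. Then $F(s)\ge s^2/8$ for $|s|\ge2\ell$. If $\eps\ge\frac12$, every nonzero entry of $z^0$ has modulus at least $2\ell$. If $\eps<\frac12$, the entries off $i$ have this property and carry the fraction $1-\eps$ of $\|z^0\|^2$. In both cases,
\begin{equation}\label{F}
\frac{\|z^0\|^2}{16}\le\ip{F(z^0)}\one=\int_0^\infty\cD(F'(z),w)\,dt\le\Big(\Xi\int_0^\infty\cD(F'(z))\,dt\Big)^{1/2}.
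\end{equation}

The inverse of $h'$ is $\kappa$-Lipschitz, so
\[
|F'(z_j)-F'(z_k)|\le|z_j-z_k|\le\kappa|w_j-w_k|+2\kappa|\bar v_j-\bar v_k| .
\]
The left side vanishes unless $b_j\rho_j+b_k\rho_k\ge\ell/\kappa$. Hence $\cD(F'(z))\le2\kappa^2\cD(w)+8\kappa^3\Sigma/\ell$, where
\begin{align*}
\Sigma&=\sum_{\{j,k\}}r_{jk}(b_j\rho_j+b_k\rho_k)(\bar v_j-\bar v_k)^2
=\ip{b\rho}{2\bar vA\bar v-A(\bar v^2)}\\
&=\tfrac d{dt}\ip\rho{\bar v^2}-2\ip{(\bar a+b)\rho}{\bar v\,\dot{\bar q}} .
\end{align*}
The maximum principle for $\dot{\bar v}=-\bar aA\bar v$ gives $|\bar v|\le2\ell$. Therefore $\int_0^\infty\Sigma\,dt\le8\ell^2|\alpha|\eps+8\ell N$.

By \eqref{init}--\eqref{dev}, each of $\ell|\alpha|\eps$, $N$ and $\Xi$ is at most $C\kappa^{5/2}\|z^0\|^2$. So $\int_0^\infty\cD(F'(z))\,dt\le C\kappa^{11/2}\|z^0\|^2$, and \eqref{F} gives the claim.
\end{proof}

Combining \eqref{init}--\eqref{dev} with Lemma~\ref{low}, we arrive at the main result.

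\begin{theorem}\label{main}
There are absolute constants $C,c>0$ with the following property. Consider the system \eqref{sys}, \eqref{law} on a connected graph with constant edge weights. Let $P$ be an almost equitable partition such that the vertices of each cell have the same law, and let \eqref{red} be the reduced model. Then, for all $i\in V_f$ and $\alpha\in\mathbb R$, the quantities \eqref{defs} satisfy
\begin{gather}
|\Xi_i(\alpha)-\Delta_i(\alpha)|\le C\kappa^{5/2}(\kappa-1)\frac{m_i}{\sigma^i}\,\Delta_i(\alpha),\label{mainbound}\\
\frac{\alpha^2}{2\kappa}\Big(\frac1{m_i}-\frac1{\sigma^i}\Big)\le\Delta_i(\alpha)\le\frac{\alpha^2}2\Big(\frac1{m_i}-\frac1{\sigma^i}\Big).\notag
\end{gather}
If all vertices have the same law, then moreover $\Xi_i(\alpha)\ge c\kappa^{-11/2}\Delta_i(\alpha)$.
\end{theorem}

Taking $\kappa=1$ and $\alpha=1$ and summing over $V_f$ gives \eqref{linear}. For fixed $\kappa$, the expression $\Delta_i$ also becomes asymptotically exact as $m_i/\sigma^i\to0$.

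For design, the relevant regime is the opposite one, in which the forced mass dominates its cell. There the triangle inequality bounds the error only by a multiple of the whole output energy. Theorem~\ref{main} bounds it by a multiple of $\eps\alpha^2/m_i$. So the rule of \cite{MS}, to make the forced masses dominant, remains valid at every amplitude.

The next example shows that the inequalities cannot be replaced by an identity.

\begin{example}\label{ex}
Take three vertices with a common law $h$ and masses $1-\eps$, $\eps$, $m_3$. Let $r_{13}=1-\eps$, $r_{23}=\eps$ and $r_{12}=r$. The partition $\{1,2\},\{3\}$ is almost equitable. Let $i=1$.

First let $r\to\infty$. The vector $z^0$ is an eigenvector of $A$ with eigenvalue $\lambda=1+r/(\eps(1-\eps))$. With $A^{-1}$ taken on $\one^\perp$, we have $\frac d{dt}\ip z{A^{-1}z}=-2\ip zw$. Hence $\int_0^\infty\|z\|^2dt\le\kappa\|z^0\|^2/(2\lambda)\to0$. As $\bar q$ does not depend on $r$, \eqref{ident} gives $\Xi\to\Delta$.

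Next let $r=0$ and $m_3\to\infty$. Here $\lambda_2=1$, so \eqref{decay} justifies passing to the limit in $\Xi$. In the limit $q_2=q_3=\bar q_3=0$, while $q_1$ and $\bar q_1$ solve $\dot s=-h'(s)$ with initial values $\alpha/(1-\eps)$ and $\alpha$. Therefore
\[
\Xi\to\eps h(\alpha)+O(\eps^2),\qquad\Delta=\eps\big(\alpha h'(\alpha)-h(\alpha)\big)+O(\eps^2).
\]
As $\eps\to0$, the ratio of these quantities tends to
\[
\int_0^1(1-s)h''(\alpha s)\,ds\Big/\int_0^1s\,h''(\alpha s)\,ds .
\]
This equals $1$ for all $\alpha$ only if $\alpha h'(\alpha)=2h(\alpha)$, that is, only if $h$ is quadratic. For every other law, the error depends on the edge weights for some masses and some $\alpha$.

Finally take $\alpha=1$. Let $h''$ approximate the function equal to $1$ on $[0,\kappa^{-1/2}]$ and to $1/\kappa$ elsewhere. The ratio then exceeds $\sqrt\kappa/3$. Reflecting $h''$ about $\frac12$ inverts it. So a power of $\kappa$ is needed in both the upper and the lower bound. We do not claim that the powers in Theorem~\ref{main} are optimal.
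\end{example}

\section{Switched physical network systems}
Now let $R(t)\ge0$ be piecewise constant on a finite interval $[0,T]$, and let $P$ be almost equitable at all times. The graph need not be connected at any given time. All vertices have one fixed law $h\in C^3$ satisfying \eqref{law}, and we write $\beta=h'$.

We normalize $\sigma^i=1$ and $m_i=\alpha=1-\eps$, so that all $q_j$ and $\bar q_j$ stay in $[0,1]$. Let $W(\eps)$ be the supremum of $\int_0^T|y-\hat y|^2dt$ over all such networks, partitions and horizons. Define
\[
V=\frac14\Big(\frac{h'''}{h''}\Big)^2,\qquad
p_*=\inf_{0\ne\varphi\in H_0^1(0,1)}\frac{\int_0^1\varphi'^2}{\int_0^1V\varphi^2}\in(0,\infty].
\]
In this section $\eps$ is small, and constants may depend on $h$ and on an exponent $p$, but not on $\eps$.

Each vertex carries a state $S=(q,\bar q)\in[0,1]^2$. For such a pair write $z=q-\bar q$, $w=\beta(q)-\beta(\bar q)$ and $\beta(S)=(\beta(q),\beta(\bar q))$. Let $a=\operatorname{diag}(a_1,a_2)$, where $a_1=\beta'(q)$ and $a_2=\beta'(\bar q)$. Suppose a function $B$ satisfies
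\begin{equation}\label{two}
(\nabla B(S)-\nabla B(S'))\cdot(\beta(S)-\beta(S'))\ge(w-w')^2
\end{equation}
for all $S,S'$. Then $\frac d{dt}\sum_jm_jB(S_j)\le-|y-\hat y|^2$ for every switching signal. The infinitesimal form of \eqref{two} is
\begin{equation}\label{inf}
\nabla^2B[\xi,a\xi]\ge(a_1\xi_1-a_2\xi_2)^2\qquad(\xi\in\mathbb R^2).
\end{equation}
If $\nabla B$ is Lipschitz and \eqref{inf} holds almost everywhere, then \eqref{two} follows by integrating along almost every segment in the coordinates $\beta(S)$, and then by continuity.

\begin{proposition}\label{upper}
If $0<p<\min(p_*,2)$ and $p\ne1$, then $W(\eps)\le C(\eps+\eps^p)$ for all small $\eps$.
\end{proposition}

\begin{proof}
Since $p<p_*$, the problem $-\varphi''=pV\varphi+1$, $\varphi(0)=\varphi(1)=1$, is coercive. Its solution is $C^2$, and testing with $(\varphi-1)_-$ shows that $\varphi\ge1$.

Fix a small $\lambda_0>0$, and let $\eps<\lambda_0$. Define an even $C^1$ function $\Psi$ by $\Psi(0)=-\eps^p$ and
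\[
\Psi''(\lambda)=p|\lambda|^{p-2}\ \text{ for }\eps<|\lambda|<\lambda_0,\qquad\Psi''(\lambda)=0\ \text{ elsewhere}.
\]
Then $\Upsilon:=\lambda\Psi'-\Psi=\min(\max(|\lambda|,\eps),\lambda_0)^p$. Put
\[
B_0=\varphi(\bar q)\Psi(\lambda),\qquad\lambda=z/\varphi(\bar q),\qquad n=1+\lambda\varphi'(\bar q).
\]
Differentiating and completing the square gives
\begin{align*}
\nabla^2B_0[\xi,a\xi]&=\frac{\Psi''}\varphi(\xi_1-n\xi_2)(a_1\xi_1-na_2\xi_2)-\varphi''\Upsilon a_2\xi_2^2\\
&\ge a_2\xi_2^2\Big[(pV\varphi+1)\Upsilon-\frac{\Psi''}\varphi\,\frac{n^2(a_1-a_2)^2}{4a_1a_2}\Big].
\end{align*}
Where $\Psi''\ne0$ we have $\Psi''=p\Upsilon/\lambda^2$. There the last fraction equals $(V(\bar q)+o(1))\lambda^2\varphi^2$, uniformly as $\lambda_0\to0$. So for small $\lambda_0$ the bracket is everywhere at least $\Upsilon/2$, and $\Upsilon\ge cz^2$ because $p<2$.

Next, with $\omega=a_1\xi_1-a_2\xi_2$,
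\[
\nabla^2(z^2)[\xi,a\xi]=\frac{2\omega}{a_1}\big(\omega-(a_1-a_2)\xi_2\big)\ge\omega^2-Cz^2\xi_2^2 .
\]
Hence $B=z^2+C_1B_0$ satisfies \eqref{inf} for some $C_1$ independent of $\eps$. The error is therefore at most $\sum_jm_j[B(S_j(0))-B(S_j(T))]$.

Since $|\Psi'|\le C(1+\eps^{p-1})$, we have
\[
0\le B+C_1\eps^p\varphi(\bar q)\le C(1+\eps^{p-1})|z| .
\]
Finally $\sum_jm_j|z_j(0)|\le2\eps$, the function $\varphi$ is Lipschitz, and $\sum_jm_j|\bar q_j(T)-\bar q_j(0)|\le2$. The claim follows.
\end{proof}

For the converse, we show that any bound on $W$ produces a storage function, and that such a function cannot be too small.

\begin{proposition}\label{lower}
If $p>p_*$, then $W(\eps)\ge c\,\eps^p$ for all small $\eps$.
\end{proposition}

\begin{proof}
Choose $d>0$ so small that the first Dirichlet eigenvalue for the weight $(V-d)_+$ on $[s_0,s_1]=[d,1-3d]$ is below $p$. This is possible because compactly supported functions are dense in $H_0^1(0,1)$. The eigenfunction $\varphi\ge0$, normalized by $\max\varphi=1$, satisfies
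\begin{equation}\label{eig}
\varphi(s_0)=\varphi(s_1)=0,\qquad0\le-\varphi''\le p(V-d)_+\varphi .
\end{equation}
Write $W=W(\eps)$, which is finite by Proposition~\ref{upper}.

\emph{Step 1: stocks.} A \emph{stock} is a finite sum $\sum_jm_j[S_j]$ of point masses on $[0,1]^2$ with $m_j\ge0$. We allow three operations on portions of a stock.
\begin{itemize}
\item \emph{Damping.} Join $m[S]$ and $m'[S']$ by a damper $r$ for a finite time, so that $m\dot S=-m'\dot S'=r(\beta(S')-\beta(S))$. The \emph{gain} is $\int r(w-w')^2dt$.
\item \emph{Mixing.} Move $m[S]$ and $m'[S']$ to their barycenter, with gain zero.
\item \emph{Discarding.} Remove a portion, with gain zero.
\end{itemize}
A \emph{process} is a finite sequence of operations. Processes can be scaled and added, and their gains scale and add accordingly. With $\theta=1/(1+2d)$, put
\[
S^0=(0,0),\quad S^1=\theta(1,1-\eps),\quad S^2=\theta(1-\eps,1-\eps),\qquad\mu_0=d\,([S^0]+[S^1]+[S^2]).
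\]
We claim that every process starting from $\mu_0$ has gain at most $2W$.

Cut $\mu_0$ into finitely many pieces, of masses $\hat m_j$, such that every operation acts on unions of pieces. Replace a damper $r$ between portions of masses $m,m'$ by dampers $r\hat m_j\hat m_k/(mm')$ between their pieces. This changes neither the motion nor the gain. Add one further piece of mass $1$.

Turn each piece into a cell with a heavy and a light vertex, splitting its mass in the ratio $(1-\eps):\eps$. Split each damper in the same ratio into a heavy--heavy and a light--light edge. This partition is almost equitable. The states of the heavy vertices evolve like those of the pieces, and the error is at least $1-\eps$ times the gain.

It remains to prepare $\mu_0$. Apply the impulse to the heavy vertex of the extra cell, whose state becomes $(1,1-\eps)$. Mixing this cell with cells of total mass $2d$ brings their heavy vertices to $S^1$, while $q=0$ at all light vertices. In cells of total mass $d$ among these, mix the heavy with the light vertex through an edge inside the cell. This gives $S^2$. The remaining mass $d$ is still at $S^0$.

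Each mixing is the limit of a long damping, and subsequent gains depend continuously on the states. So the gain is at most $W/(1-\eps)\le2W$, as claimed.

\emph{Step 2: reachable states.} Let $\cS$ be the set of states that occur in stocks reachable from $\mu_0$. Every stock supported in $\cS$ can be produced from a multiple of $\mu_0$. Hence $\cS$ is invariant under the operations. In particular it is convex, and it contains the thin triangle $\mathcal T$ with vertices $S^0,S^1,S^2$.

Let $\mathcal I\subset(s_0,s_1)$ be an open interval on which $V>0$, and put $\mathcal U=\{S\in\mathcal I^2:z>0\}$. We show that $\mathcal U\subset\cS$. The set $\mathcal U$ meets the interior of $\mathcal T$. If it were not contained in $\cS$, it would contain an arc of $\partial\cS$, and so a boundary point $S$ with a unique outer normal direction $\mathbf n$.

The closure $\overline\cS$ is invariant under damping. Thus $\mathbf n\cdot(\beta(S')-\beta(S))\le0$ for all $S'\in\overline\cS$. Letting $S'\to S$ along segments shows that $a\mathbf n$ is also an outer normal at $S$. Since $\beta'$ is strictly monotone on $\mathcal I$, we have $a_1\ne a_2$, so $\mathbf n$ is parallel to an axis. This is impossible, because each coordinate of $S$ lies strictly between those of $S^0$ and $S^2$.

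For small $\eps$, the set $\cS$ therefore contains $(0,0)$, $(1-2d,1-2d)$ and $\mathcal U$. By convexity, its interior contains the strip
\[
s_0\le\bar q\le s_1,\qquad0<z\le2\lambda_0,
\]
for some $\lambda_0>0$ independent of $\eps$.

\emph{Step 3: a storage function.} For a finitely supported signed measure $\nu$ on $\cS$, define $\pi(\nu)=\inf(2kW-\Gamma)$. The infimum runs over $k\ge0$ and over processes $\mu\to\mu'$ in $\cS$, of gain $\Gamma$, with $\mu'-\mu=\nu-k\mu_0$. Such processes exist, since $\nu_+$ can be produced and $\nu_-$ discarded.

Suppose $\nu=0$. Produce $\mu'$ from some $k'\mu_0$ and run the process $l$ times. Step 1 gives $l\Gamma\le2(k'+lk)W$, and letting $l\to\infty$ gives $\Gamma\le2kW$. Hence $\pi(0)=0$. Adding a process for $\nu$ to a fixed one for $-\nu$ now shows that $\pi(\nu)>-\infty$. So $\pi$ is finite and sublinear.

By the Hahn--Banach theorem there is a linear functional $B\le\pi$, which we regard as a function on $\cS$. It satisfies $B(\mu_0)\le2W$, and $B(\mu')+\Gamma\le B(\mu)$ for every process. Discarding shows that $B\ge0$, and mixing shows that $B$ is convex. Therefore
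\begin{equation}\label{small}
0\le B\le2W/d\quad\text{on }\mathcal T .
\end{equation}

Damping for a short time gives \eqref{two} at interior points where $B$ is differentiable. Put $S'=S+t\xi$, divide by $t^2$, and let $t\to0$. The difference quotients of $\nabla B$ converge weakly to the Radon measure $(\nabla^2B)\xi$, and those of $\beta$ converge uniformly. So \eqref{inf} holds in the sense of measures on the interior of $\cS$.

Taking $\xi=(1,0)$ gives $B_{11}\ge1/\kappa$. Put $\vartheta=(a_1-a_2)/(a_1+a_2)$, and let $(G_{jk})$ be the density of $\nabla^2B$ with respect to its trace. Nonnegativity of the left side of \eqref{inf} gives $G_{12}^2\le(1-\vartheta^2)G_{11}G_{22}$ almost everywhere. Hence, as measures,
\begin{equation}\label{cone}
n^2B_{11}+2nB_{12}+B_{22}\ge n^2\vartheta^2B_{11}\qquad\text{for every }n\in\mathbb R .
\end{equation}

\emph{Step 4: a differential inequality.} Put $\lambda_1=d\eps/3$, and consider the curves
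\[
S_\lambda(s)=\big(s+\lambda_1+\lambda\varphi(s),\,s\big),\qquad s_0\le s\le s_1,\quad0\le\lambda\le\lambda_0 .
\]
For small $\eps$ they lie in the interior of $\cS$. For $\lambda\le2\lambda_1$ they lie in the interior of $\mathcal T$, since then $0<z\le d\eps<s\eps/(1-\eps)$.

Replace $B$ by a mollification of very small radius. Then \eqref{small} still holds on the curves with $\lambda\le2\lambda_1$. The bounds $B\ge0$ and $B_{11}\ge1/\kappa$ persist. So does \eqref{cone}, with $\vartheta^2$ replaced by its minimum over a small ball.

The tangent of $S_\lambda$ is $S_\lambda'=(n,1)$ with $n=1+\lambda\varphi'$, and $\vartheta^2/z^2\to V(\bar q)$ uniformly as $z\to0$. After decreasing $\lambda_0$, independently of $\eps$, we thus have
\begin{equation}\label{tan}
\nabla^2B[S_\lambda',S_\lambda']\ge(V(s)-d)_+\lambda^2\varphi(s)^2B_{11}\quad\text{along }S_\lambda .
\end{equation}

Define
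\[
\Phi(\lambda)=\int_{s_0}^{s_1}B(S_\lambda)|\varphi''|\,ds,\qquad
K=\varphi'(s_0)B(S_0(s_0))-\varphi'(s_1)B(S_0(s_1)).
\]
The endpoints of the curves do not depend on $\lambda$. Two integrations by parts therefore give $\int\varphi\,(B\circ S_\lambda)''ds=K-\Phi$. On the other hand, $(B\circ S_\lambda)''=\nabla^2B[S_\lambda',S_\lambda']+\lambda\varphi''B_1$. By \eqref{tan} and \eqref{eig}, the function $Z=\lambda\Phi'-\Phi+K$ satisfies
\[
Z=\int_{s_0}^{s_1}\varphi\,\nabla^2B[S_\lambda',S_\lambda']\,ds
\ge\frac{\lambda^2}p\int_{s_0}^{s_1}B_{11}\varphi^2|\varphi''|\,ds
=\frac{\lambda^2}p\Phi''=\frac\lambda pZ' .
\]
So $\lambda^{-p}Z$ is nonincreasing. Also $Z(\lambda_0)\ge c$, because $B_{11}\ge1/\kappa$. Using that $\Phi$ is convex and nonnegative, and then \eqref{small}, we conclude that
\[
c\,\eps^p\le Z(\lambda_1)\le\Phi(2\lambda_1)+K\le CW .\qedhere
\]
\end{proof}

A network consisting of a single cell has $\Xi=\Delta$ by \eqref{ident}, so always $W(\eps)\ge c\eps$. Together with the two propositions, this determines the exponent.

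\begin{theorem}\label{switch}
Let all vertices have the same law $h\in C^3$ satisfying \eqref{law}. Then the worst-case error over switched networks with an almost equitable partition, normalized as above, satisfies
\[
\lim_{\eps\to0}\frac{\log W(\eps)}{\log\eps}=\min(1,p_*).
\]
If $p_*>1$, then $c\eps\le W(\eps)\le C\eps$ for small $\eps$. If $p_*<1$, then $W(\eps)/\eps\to\infty$.
\end{theorem}

For example, if $h''(s)=e^{-ks}$ on $[0,1]$ with $k>0$, then $p_*=4\pi^2/k^2$. The order $\eps$ survives switching for $k<2\pi$ and is lost for $k>2\pi$.

If $h''(s)=\exp(-\theta\sin^2ks)$ with $\theta>0$, then $\kappa=e^\theta$, while $p_*\to0$ as $k\to\infty$. So under switching the exponent can be arbitrarily small even when $\kappa$ is arbitrarily close to $1$. With constant dampers, the same laws give $\Xi_i=(1+O(\theta))\Delta_i$ for small $\theta$, uniformly in $k$.

\section{Conclusions and Outlook}
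For almost equitable partitions and constant linear dampers, the error formula of \cite{MS} extends to energy laws that satisfy \eqref{law} and are shared within cells. The impulse-response error is controlled by the energy lost in clustering the initial state, with constants depending only on $\kappa$. Under switching, and for a common $C^3$ law, the worst-case exponent is $\min(1,p_*)$.

Several questions remain open. These include the optimal powers of $\kappa$, the lower bound for cell-dependent laws and large $\kappa$, and the precise order of $W$ when $p_*\le1$. Impulse responses do not determine the other responses of a nonlinear system, so general inputs need a separate analysis. So do springs and nonlinear dampers.

\end{document}
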